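# Data-independent iteration bounds for nonconvex quadratic semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an arbitrary quadratic function of $n$ variables over a compact set given by a strictly feasible linear matrix inequality of order $m$. An interior method with exact trust region steps is shown to reach a relative duality gap $\varepsilon$ within $m^{O(n^2)}\varepsilon^{-1/2}$ iterations, and within $m^{O(n^2)}\log(2/\varepsilon)$ iterations on a polytope. Neither strict complementarity nor a second order condition is assumed. We prove lower bounds, from worst-case starting points, for all feasible methods whose steps are line segments along which the objective rises by at most $\varepsilon$. In this class the exponent $1/2$ is optimal, an exponential factor in the dimension is unavoidable, and polytopes are the only feasible sets with a logarithmic bound. We also prove a linear local rate under quadratic growth alone.

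**Key words.** quadratic semidefinite program, nonconvex optimization, interior point method, trust region, iteration complexity, lower bound.

## 1 Introduction

Sequential semidefinite programming generates subproblems of the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x):=b^Tx+\tfrac12x^THx\quad\text{subject to}\quad \mathcal A(x)+C\preceq0, \tag{1}$$

where $\mathcal A$ is a linear map into the symmetric $m\times m$ matrices. The matrix $H$ is indefinite in general, and convexifying it can destroy superlinear convergence [5]. Garcés, Gomez Bofill and Jarre [8] proved a local form of self-concordance for (1). It holds near a solution that satisfies a second order sufficient condition with a unique, strictly complementary multiplier. They point out that its parameters depend on the instance, whereas those of the convex theory [12] depend only on the dimension. This raises the question of which iteration bounds follow from the dimensions alone when $H$ is arbitrary.

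The best such bound known to us is of order $1/\varepsilon$, up to logarithms. It is due to Ye [18] for polytopes; see [6] for symmetric cones, and [2, 9] for more general smooth problems. Tseng [16] proved linear convergence of the objective values in Dikin's method on polyhedra, with constants that depend on the instance. A bound polynomial in both $n$ and $\log(1/\varepsilon)$ is unlikely, because computing a stationary point is CLS-complete already on a box [7].

Let the feasible set be compact and strictly feasible, and let $\varepsilon$ denote the duality gap relative to a bound on the range of $q$. Our results are the following.

- From any feasible starting point, an interior trust region method of Ye's type needs at most $m^{O(n^2)}\varepsilon^{-1/2}$ iterations. On a polytope it needs at most $m^{O(n^2)}\log(2/\varepsilon)$ iterations (Theorem 1). No condition number enters. The method requires an approximate analytic center and solves one trust region problem per iteration.
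- The method uses straight feasible steps along which $q$ rises by at most $\varepsilon$. Every method of this kind needs $\Omega(2^{n/2}/\sqrt{n\varepsilon})$ steps on some instance and starting point, for even $n$ and small $\varepsilon$. In dimension $O(\log(1/\varepsilon))$ this gives $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ steps (Theorem 2). Thus the optimal exponent for this class is $1/2$ in fixed dimension and $1$ in logarithmic dimension.
- For this class, a positive power of $1/\varepsilon$ is needed in the worst case on *every* feasible set that is not a polytope (Theorem 4). Algebraic search arcs of any fixed degree do not restore a logarithmic bound for all problems (1) (Theorem 3).
- Near a minimizer with quadratic growth, the method needs on average $O(m/\theta)$ iterations to halve the accuracy parameter (Theorem 5). Here $\theta$ generalizes the margin of the second order condition in [8]. Strict complementarity and uniqueness of the multiplier are not needed.

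The trust region step and its stopping test are adapted from [17, 18]. The upper bound uses a curve that selects, on each level set, a point of slowest descent. For gradient flows this device is due to D'Acunto and Kurdyka [4], and it is related to Yomdin's quantitative Sard theorem [19]. We apply it to the trust region gain and measure the curve in the barrier metric. Segment counts were used as lower bounds for linear programming in [1]. Jarre [10] used them for Nesterov's Chebyshev–Rosenbrock function, from which we borrow the idea of angle doubling.

## 2 Notation and Preliminaries

We write $A\bullet B=\operatorname{trace}(A^TB)$, and $\|\cdot\|_F$ for the Frobenius norm. For problem (1) let

$$S(x):=-C-\mathcal A(x),\qquad F:=\{x\mid S(x)\succeq0\},\qquad \Phi(x):=-\log\det S(x).$$

Given $S=S(x)\succ0$ and $h\in\mathbb R^n$, put $E:=S^{-1/2}\mathcal A(h)S^{-1/2}$ and $\|h\|_x:=\|E\|_F$. Then

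$$S(x+h)=S^{1/2}(I-E)S^{1/2},\qquad \nabla\Phi(x)^Th=\operatorname{trace}E,\qquad h^T\nabla^2\Phi(x)h=\|h\|_x^2. \tag{2}$$

**Lemma 1** *Let $S(x)\succ0$.*

*(a) $|\nabla\Phi(x)^Th|\le\sqrt m\,\|h\|_x$.*

*(b) If $\|h\|_x\le\frac12$, then $S(x+h)\succ0$ and $\Phi(x+h)\le\Phi(x)+\nabla\Phi(x)^Th+\|h\|_x^2$.*

*(c) If $x\pm h\in F$, then $\|h\|_x\le\sqrt m$.*

*(d) If a polynomial $\pi$ of degree at most two varies by at most $1$ on $[0,1]$, then $|\pi'|\le4$ and $|\pi''|\le8$ there.*

**Proof:** Parts (a)–(c) follow by diagonalizing $E$ in (2) and using $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$. For (d), use $\pi'(0)=-3\pi(0)+4\pi(\frac12)-\pi(1)$, the analogous formula for $\pi'(1)$, and $\pi''=4(\pi(0)-2\pi(\frac12)+\pi(1))$. ■

The next lemma follows from Renegar's bounds on the number and the degrees of the polynomials produced by quantifier elimination.

**Lemma 2** (See [14]) *Let $X\subset\mathbb R$ be defined by a formula $\exists y\in\mathbb R^k\ \forall y'\in\mathbb R^k:\ \chi(t,y,y')$, where $\chi$ is a Boolean combination of sign conditions on $s\ge2$ real polynomials of degree at most $e\ge2$. Then $X$ has at most $(se)^{O(k^2)}$ boundary points, regardless of the coefficients.*

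## 3 Nonconvex quadratic semidefinite programs

### 3.1 Assumptions

The following assumptions hold throughout.

**B1** The set $F$ is compact, and a point $x_c$ is given with $S(x_c)\succ0$ and $S(x)\preceq2m\,S(x_c)$ for all $x\in F$.

The analytic center satisfies $S(x_c)^{-1}\bullet S(x)=m$ for all $x$, so it qualifies, as does any point sufficiently close to it. Compactness implies that $\mathcal A$ is injective, $m\ge2$ and $n\le m^2$. A congruence changes $\Phi$ only by a constant, so we assume $S(x_c)=I$.

**B2** The objective is scaled so that $\max_Fq-\min_Fq\le1$.

We measure stationarity by

$$\Gamma(x):=\max_{y\in F}\nabla q(x)^T(x-y),$$

and call $x\in F$ *$\varepsilon$-stationary* if $\Gamma(x)\le\varepsilon$. By semidefinite duality, $\Gamma(x)$ is the least duality gap $Y\bullet S(x)$ over all $Y\succeq0$ with $\nabla q(x)+\mathcal A^*(Y)=0$.

An *$\varepsilon$-descent path with $N$ steps* is a continuous path in $F$ consisting of $N$ consecutive arcs. On each arc, $q$ may exceed its value at the initial point of that arc by at most $\varepsilon$. The steps are *straight* if the arcs are line segments.

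### 3.2 An interior trust region method

For $\varepsilon\in(0,1]$ set

$$r:=\frac1{10},\qquad\mu:=\frac{\varepsilon}{2m},\qquad\tau:=\frac{\mu}{1000},\qquad L:=\log\frac{2m}{\tau}.$$

We use the barrier function $\Psi:=q/\mu+\Phi$, the contraction $P(x):=x+\tau(x_c-x)$, and

$$\psi_x(h):=\frac{q(x+h)-q(x)}{\mu}+\nabla\Phi(x)^Th,\qquad \Delta(x):=-\min_{\|h\|_x\le r}\psi_x(h). \tag{3}$$

**Algorithm.** Given $\hat x\in F$, set $x_0:=P(\hat x)$. For $i=0,1,\dots$:

1. Compute a global minimizer $h_i$ in (3) at $x=x_i$.
2. If $\Delta(x_i)\le4r^2$, stop and return $x_i+h_i$.
3. Otherwise set $x_{i+1}:=P(x_i+h_i)$.

Step 1 is a standard trust region problem, solvable to high accuracy in polynomial time for every $H$ [17]. We assume that it is solved exactly and count iterations.

All iterates lie in $F_\tau:=\{x\mid S(x)\succeq\tau I\}$. By **B1**,

$$\Phi(x)-\Phi(y)\le mL\qquad\text{for }x\in F_\tau,\ S(y)\succ0. \tag{4}$$

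**Lemma 3** *(a) The returned point is $\varepsilon$-stationary.*

*(b) Each nonfinal iteration satisfies $\Psi(x_{i+1})\le\Psi(x_i)-\frac12\Delta(x_i)\le\Psi(x_i)-\frac1{50}$. Hence there are at most $1+100m/\varepsilon+50mL$ iterations.*

*(c) The polygon $\hat x,\ x_0,\ x_0+h_0,\ x_1,\dots$ is an $\varepsilon$-descent path with two straight steps per iteration. On all of it, $q\le q(\hat x)+\varepsilon L$.*

**Proof:** (a) Write $x=x_i$ and $h=h_i$. By the optimality conditions for the trust region problem [11], there is $\lambda\ge0$ with $\lambda(\|h\|_x-r)=0$ and

$$\tfrac1\mu\nabla q(x+h)+\nabla\Phi(x)+\lambda\nabla^2\Phi(x)h=0,\qquad B:=\tfrac1\mu H+\lambda\nabla^2\Phi(x)\succeq0 .$$

Substitution gives $\Delta(x)=\frac12h^TBh+\frac12\lambda r^2$. In the final iteration, therefore, $\lambda\|h\|_x\le8r=0.8$. With $E$ as in (2), the matrix $Y:=\mu S^{-1/2}(I+\lambda E)S^{-1/2}$ is positive definite and satisfies $\nabla q(x+h)+\mathcal A^*(Y)=0$. Moreover,

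$$Y\bullet S(x+h)=\mu\operatorname{trace}\big((I+\lambda E)(I-E)\big)\le1.8\cdot1.1\,m\mu\le\varepsilon .$$

(b) Lemma 1 (b) gives

$$\Psi(x+th)\le\Psi(x)+\psi_x(th)+r^2,\qquad0\le t\le1. \tag{5}$$

Let $y'$ lie on the segment from $y\in F$ to $P(y)$. Then $S(y')\succeq(1-\tau)S(y)$. Together with Lemma 1 (d), this yields

$$q(y')\le q(y)+4\tau,\qquad\Psi(y')\le\Psi(y)+4\tau/\mu+2m\tau\le\Psi(y)+r^2, \tag{6}$$

where the second inequality is for strictly feasible $y$. So a nonfinal iteration reduces $\Psi$ by at least $\Delta(x_i)-2r^2\ge\frac12\Delta(x_i)$. By (4), $\Psi$ varies by at most $1/\mu+mL$ on $F_\tau$, which gives the iteration count.

(c) Since $\psi_x(h)\le\psi_x(-h)$, the slope $a$ of $t\mapsto\psi_x(th)$ at zero is nonpositive. Thus $\psi_x(th)=t(1-t)a+t^2\psi_x(h)\le0$ on $[0,1]$. Lemma 1 (a) now gives $q(x+th)\le q(x)+\mu\sqrt m\,r\le q(x)+\varepsilon$. The other segments are covered by (6).

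By (5), (6) and (b), we have $\Psi\le\Psi(x_0)+2r^2$ on the path after $x_0$. With (4) this gives $q\le q(\hat x)+4\tau+\mu(mL+2r^2)\le q(\hat x)+\varepsilon L$. ■

## 4 Upper bounds

The bound in Lemma 3 (b) allows every iteration to gain only a constant. We show that small gains are confined to a small set of objective values.

A *test* is a condition on $(d,x)\in\mathbb R\times F_\tau$ that is a Boolean combination of sign conditions on at most two polynomials of degree at most $2m$. The first lemma is the only place where the geometry of $F$ matters.

**Lemma 4** *There are $W=O(m^3\sqrt{m/\tau})$ tests, involving only $x$, such that any $x,x'\in F_\tau$ with the same outcomes satisfy $\|x'-x\|_x\le r$. If $F$ is a polytope, $W=O(m^{3/2}L)$ tests suffice.*

**Proof:** Let $S(x)=RR^T$ be the Cholesky factorization. On $F_\tau$ we have $|R_{ij}|\le\sqrt{2m}$ and $\|R^{-1}\|_2\le\tau^{-1/2}$. For $i\ge j$,

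$$R_{ij}=p_{ij}\big/\sqrt{p_{jj}\,p_{j-1,j-1}},$$

where $p_{ij}$ is the minor of $S(x)$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$, and $p_{00}=1$. The condition $R_{ij}\le a$ is decided by the signs of $p_{ij}$ and $p_{ij}^2-a^2p_{jj}p_{j-1,j-1}$, so it is a test.

Use these tests for all $i\ge j$ and all integer multiples $a\in[-\sqrt{2m},\sqrt{2m}]$ of $\eta:=r\sqrt\tau/(3m)$. If $x$ and $x'$ have the same outcomes, their factors $R$ and $R'$ differ by at most $\eta$ in each entry. Hence $X:=R^{-1}(R'-R)$ satisfies $\|X\|_F\le r/3$. Since $R^{-1}S(x)^{1/2}$ is orthogonal,

$$\|x'-x\|_x=\|R^{-1}(S(x')-S(x))R^{-T}\|_F=\|X+X^T+XX^T\|_F\le r .$$

Now let $F$ be a polytope with facet inequalities $\ell_i(x)\ge0$, normalized by $\ell_i(x_c)=1$. Each $\ell_i$ divides $\det S$, so there are at most $m$ facets. For $x\in F_\tau$, both $(x-\tau x_c)/(1-\tau)$ and $(2mx_c-x)/(2m-1)$ lie in $F$. Therefore $\tau\le\ell_i(x)\le2m$.

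Use the tests $\ell_i(x)\le\tau(1+r/\sqrt m)^j$ for all such thresholds in $[\tau,2m]$. Equal outcomes imply $|\ell_i(x')-\ell_i(x)|\le(r/\sqrt m)\,\ell_i(x)$ for all $i$. Thus $x\pm(\sqrt m/r)(x'-x)\in F$, and Lemma 1 (c) applies. ■

For $t$ in the compact interval $q(F_\tau)$, consider

$$Z_t:=\{(d,x)\mid x\in F_\tau,\ \ q(x)=t,\ \ d\ge4r^2,\ \ d\ge\Delta(x)\}.$$

The function $\Delta$ is continuous on the compact set $F_\tau$. So $Z_t$ has a lexicographically smallest element, which we denote by $(d(t),\gamma(t))$. By **B2** and Lemma 1 (a),

$$4r^2\le d(t)\le2/\mu. \tag{7}$$

The map $\gamma$ need not be continuous. We only need the following property.

**Lemma 5** *There is $K=m^{O(n^2)}$, depending only on $n$ and $m$, such that for every test the set of $t\in q(F_\tau)$ for which $(d(t),\gamma(t))$ passes the test has at most $K$ boundary points.*

**Proof:** By the S-lemma [13], $d\ge\Delta(x)$ holds if and only if, for some $\lambda\ge0$, the quadratic function

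$$h\mapsto d+\psi_x(h)+\lambda(\|h\|_x^2-r^2)$$

is nonnegative on $\mathbb R^n$. This says that a symmetric matrix of order $n+1$ is positive semidefinite. After multiplication by $(\det S(x))^2$, its entries are polynomials of degree $O(m)$ in $(d,x,\lambda)$.

A symmetric matrix is positive semidefinite exactly when the elementary symmetric functions of its eigenvalues are nonnegative. Hence $(d,x)\in Z_t$ is equivalent to $\exists\lambda:\zeta(t,d,x,\lambda)$, where $\zeta$ consists of $O(m+n)$ polynomial conditions of degree $O(mn)$. For a test $\chi$, the set in question is defined by

$$\exists(d,x,\lambda)\ \forall(d',x',\lambda'):\quad\zeta(t,d,x,\lambda)\ \wedge\ \chi(d,x)\ \wedge\ \big[\zeta(t,d',x',\lambda')\Rightarrow(d,x)\le_{\rm lex}(d',x')\big].$$

The claim follows from Lemma 2 with $k=n+2$, since $n\le m^2$. ■

**Theorem 1** *Under **B1** and **B2**, for every $\hat x\in F$ and $\varepsilon\in(0,1]$, the algorithm returns an $\varepsilon$-stationary point after at most*

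$$m^{O(n^2)}\,\varepsilon^{-1/2}$$

*iterations. If $F$ is a polytope, it does so after at most $m^{O(n^2)}\log(2/\varepsilon)$ iterations. The implied constants are absolute.*

**Proof:** Put $T_j:=2^j\cdot4r^2$ and $I_j:=\{t\in q(F_\tau)\mid T_j\le d(t)<2T_j\}$. By (7), the sets $I_0,\dots,I_J$ partition $q(F_\tau)$ for some $J=O(L)$. By Lemma 5, each has at most $K$ connected components. Let $\mathcal B$ be the set of all boundary points that Lemma 5 associates with the $W$ tests of Lemma 4. It has at most $KW$ elements.

Fix a component $A$ of $I_j$, and let $b_A$ be the number of points of $\mathcal B$ in $A$. Then $A\setminus\mathcal B$ consists of at most $b_A+1$ intervals, on each of which all $W$ outcomes are constant. Let $t>t'$ lie in one of these intervals. By Lemma 4, the step $h=\gamma(t')-\gamma(t)$ is admissible in (3) at $\gamma(t)$. Consequently,

$$-2T_j\le-\Delta(\gamma(t))\le\psi_{\gamma(t)}(h)\le\frac{t'-t}{\mu}+\sqrt m .$$

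The length of $A$ therefore satisfies

$$|A|\le\mu\,(b_A+1)(2T_j+\sqrt m). \tag{8}$$

Now let $x_i$ be a nonfinal iterate with $t=q(x_i)\in A$. Then $(\Delta(x_i),x_i)\in Z_t$, so $\Delta(x_i)\ge d(t)\ge T_j$. By Lemma 3 (b), the values of $\Psi$ at any two such iterates differ by at least $T_j/2$. By (4), these values lie in an interval of length $|A|/\mu+mL$. In view of (8), the number of such iterates is at most

$$1+(b_A+1)\Big(4+\frac{2\sqrt m}{T_j}\Big)+\frac{2mL}{T_j}.$$

We sum over all components $A$ of all the sets $I_j$. There are at most $K(J+1)$ of them, $\sum_Ab_A\le KW$, and $\sum_j1/T_j\le50$. The total number of iterations is thus

$$O\big(K(\sqrt m\,W+mL)\big).$$

Both claims follow from the bounds on $W$ in Lemma 4 and $\tau=\varepsilon/(2000m)$. ■

## 5 Lower bounds

We now bound from below the number of steps of any $\varepsilon$-descent path from a given point to an $\varepsilon$-stationary point. No restriction is placed on how the steps are computed. By Lemma 3 (c), the bounds apply to the algorithm above up to a factor of two.

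### 5.1 A family of concave problems

For $k\ge0$ identify $\mathbb R^{2k+2}$ with $\mathbb C^{k+1}$ and write $x=(z_0,\dots,z_k)$. Let $F_k$ be defined by

$$\begin{bmatrix}1+\operatorname{Re}z_0&\operatorname{Im}z_0\\ \operatorname{Im}z_0&1-\operatorname{Re}z_0\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}1&\bar z_j&\bar z_{j+1}\\ z_j&1&\bar z_j\\ z_{j+1}&z_j&1\end{bmatrix}\succeq0\quad(0\le j<k).$$

Writing each Hermitian block as a real block of order six gives $m=6k+2$. The origin is the analytic center. Schur complements with respect to the middle entries show that the constraints are equivalent to

$$|z_0|\le1,\qquad|z_{j+1}-z_j^2|\le1-|z_j|^2\quad(0\le j<k). \tag{9}$$

In particular, $|z_j|\le1$ for all $j$. Put

$$\kappa:=k+3,\qquad\varepsilon_k:=\frac1{360000\,\kappa\,4^k},\qquad\beta:=6\cdot2^k\sqrt{\kappa\varepsilon}.$$

For $0<\varepsilon\le\varepsilon_k$ we have $\beta\le\frac1{100}$, and the objective

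$$q(x):=\frac1\kappa\Big(\sum_{j=0}^k(1-|z_j|^2)+\beta\operatorname{Re}z_0\Big) \tag{10}$$

satisfies **B2**. Its constant term is immaterial. The starting point $\hat x$ has coordinates $z_j=\mathrm i^{2^j}$, so $q(\hat x)=0$.

**Lemma 6** *Consider an $\varepsilon$-descent path for (9), (10) from $\hat x$ to an $\varepsilon$-stationary point, with $N\le\beta/(\kappa\varepsilon)$ steps. Along it, $|z_j|^2\ge1-2\beta$ for all $j$. The continuous arguments $\varphi_j$ of $z_j$ with initial values $2^j\pi/2$ satisfy $|\varphi_k-2^k\varphi_0|\le3\beta\,2^k$. At the end point, $|\varphi_0-\pi/2|\ge1$.*

**Proof:** On the path we have $q\le N\varepsilon\le\beta/\kappa$, so $\sum_j(1-|z_j|^2)\le2\beta$. By (9), $|z_{j+1}/z_j^2-1|\le2\beta/0.98$. Continuity gives $|\varphi_{j+1}-2\varphi_j|\le3\beta$, and the bound on $\varphi_k-2^k\varphi_0$ follows by summation.

Let $x\in F_k$ satisfy $\operatorname{Im}z_0\ge\frac12$. Let $y$ be obtained by multiplying each $z_j$ by $\exp(\mathrm i\,2^j\omega)$, where $\omega>0$. Then $y\in F_k$ by (9). Since $\|y\|=\|x\|$, we have $2x^T(x-y)=\|x-y\|^2\le\frac43\,4^k\omega^2$. Hence

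$$\kappa\,\nabla q(x)^T(x-y)=-\|x-y\|^2+\beta\operatorname{Re}\big((1-e^{\mathrm i\omega})z_0\big)\ge\tfrac12\beta\omega-2\cdot4^k\omega^2 .$$

The choice $\omega=\beta/(8\cdot4^k)$ gives $\Gamma(x)\ge\beta^2/(32\kappa4^k)>\varepsilon$. So the end point has $\operatorname{Im}z_0<\frac12$. There $\sin\varphi_0<0.52<\cos1$, which proves the last claim. ■

**Theorem 2** *Let $k\ge0$ and $0<\varepsilon\le\varepsilon_k$. For the problem (9), (10), with $n=2k+2$ and $m=6k+2$, every $\varepsilon$-descent path with straight steps from $\hat x$ to an $\varepsilon$-stationary point has at least*

$$\frac{2^k}{144\sqrt{(k+3)\,\varepsilon}} \tag{11}$$

*steps. If $k$ is the largest integer with $\varepsilon\le\varepsilon_k$, then $k=O(\log(1/\varepsilon))$ and (11) is $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$.*

**Proof:** Let the steps be $h_1,\dots,h_N$. The number $\beta/(\kappa\varepsilon)$ exceeds (11), so we may assume $N\le\beta/(\kappa\varepsilon)$. By Lemma 6, $\varphi_k$ changes by at least $0.97\cdot2^k$ while $|z_k|\ge0.98$. Thus $\sum_i\|h_i\|\ge2^{k-1}$.

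For a step $h$ from $x$, the descent condition at the midpoint gives

$$q(x+h)-q(x)=2\big(q(x+\tfrac12h)-q(x)\big)-\frac{\|h\|^2}{2\kappa}\le2\varepsilon-\frac{\|h\|^2}{2\kappa}.$$

Since $q\ge-\beta/\kappa$ on $F_k$, summation yields $\sum_i\|h_i\|^2\le2\beta+4\kappa N\varepsilon\le6\beta$. By the Cauchy–Schwarz inequality, $4^{k-1}\le6\beta N$, which is (11).

For the last claim, $\varepsilon>\varepsilon_{k+1}$ implies $2^k>1/(1200\sqrt{(k+4)\varepsilon})$. ■

**Remark 1** *For $k=0$ the feasible set is a disc, so the exponent in Theorem 1 is attained with $n=m=2$. Since (10) is concave, every feasible step with $\nabla q(x)^Th\le0$ is an $\varepsilon$-descent step. Theorem 2 therefore also covers projected gradient and Frank–Wolfe methods, as well as sequential semidefinite programming with arbitrary positive semidefinite Hessian approximations.*

**Remark 2** *The bound $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ also holds from the analytic center of a redundant description of $F_k$. Add $M$ copies of the inequality $\ell(x):=\hat x^Tx+k+1\ge0$. The new center satisfies $M\ell(\hat x)/\ell(x_c)\le M+6k+2$, and hence*

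$$\|x_c-\hat x\|^2\le2(\ell(\hat x)-\ell(x_c))\le4(k+1)(6k+2)/M .$$

*As $q$ is 1-Lipschitz on $F_k$, one can pass from $\hat x$ to $x_c$ in $\lceil\|x_c-\hat x\|/\varepsilon\rceil$ straight $\varepsilon$-descent steps. For small $\varepsilon$ and a suitable $M=O(k^4)$, this is less than half of (11).*

Curved steps do not give a logarithmic bound either. Say that an arc has *degree at most $e$* if its image under every linear map to $\mathbb R^2$ lies in the zero set of a nonzero polynomial of degree at most $e$. This includes polynomial search arcs of degree at most $e$ and pieces of algebraic curves of degree at most $e$.

**Theorem 3** *Let $e\ge1$ be an integer and choose $k$ with $e<2^k\le2e$. There is $c_e>0$ with the following property. For $0<\varepsilon\le\varepsilon_k$, every $\varepsilon$-descent path for (9), (10) from $\hat x$ to an $\varepsilon$-stationary point whose arcs have degree at most $e$ has at least $c_e\,\varepsilon^{-1/(4e^2)}$ steps.*

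**Proof:** All implied constants depend only on $e$. We may again assume $N\le\beta/(\kappa\varepsilon)$. Let $u:=\operatorname{Re}z_0$, and let $T$ be the Chebyshev polynomial of degree $2^k$. By Lemma 6, $\operatorname{Re}z_k=T(u)+O(\beta)$ on the path, and $|u|$ starts at $0$ and reaches $\frac12$.

Fix an arc. It satisfies $p(u,\operatorname{Re}z_k)=0$ for a polynomial $p$ of degree at most $e$ whose coefficient vector has norm one. So $\tilde p(u):=p(u,T(u))$ is $O(\beta)$ on the range of $u$ over this arc. That range is an interval in $[-1,1]$, of length $l$ say.

The polynomials $u^iT(u)^j$ with $i+j\le e$ have distinct degrees, because $e<2^k$. Hence the linear map $p\mapsto\tilde p$ is injective, and the coefficient norm of $\tilde p$ is bounded away from zero. If $l>0$, interpolation at $e2^k+1$ equally spaced points of the interval bounds this norm by $O(\beta\,l^{-e2^k})$. It follows that

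$$l=O\big(\beta^{1/(e2^k)}\big)=O\big(\varepsilon^{1/(4e^2)}\big).$$

The lengths $l$ of all arcs add up to at least $\frac12$, which proves the claim. ■

### 5.2 Nonpolyhedral feasible sets

**Theorem 4** *Suppose that $F$ satisfies **B1** and is not a polytope. There is $c_F>0$ with the following property. For every sufficiently small $\varepsilon$ there are a quadratic $q$ satisfying **B2** and a point $\hat x\in F$ such that every $\varepsilon$-descent path with straight steps from $\hat x$ to an $\varepsilon$-stationary point has at least $c_F\,\varepsilon^{-1/8}$ steps.*

**Proof:** The boundary of $F$ is a finite union of connected smooth semialgebraic manifolds [3]. Those of dimension $n-1$ are open in the boundary, and their union is dense in it. If all of them were flat, finitely many supporting hyperplanes would cover the boundary, and $F$ would be a polytope. So there is a smooth boundary point with nonzero second fundamental form.

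Take this point as $\hat x=0$. Choose affine coordinates $(y,v)$, with $y=(u,w)\in\mathbb R\times\mathbb R^{n-2}$, in which $F$ is given near $0$ by

$$v\ge f(y),\qquad f(y)=Q(y)+O(\|y\|^3).$$

Here $f$ is smooth and $Q$ is a positive semidefinite quadratic form with $Q(u,0)=u^2$. Choose $c_1$ such that $|\partial_uf-\partial_uQ|\le c_1\|y\|^2$ and $|\partial_u^2f|\le c_1$ near $0$. For small $\rho>0$ set

$$q:=c_0\big(v-Q(y)+\|w\|^2-(2c_1+1)\rho^2u\big),\qquad\varepsilon:=\tfrac12c_0\rho^4 ,$$

where $c_0>0$ is independent of $\rho$ and ensures **B2**. All implied constants below are independent of $\rho$. Let $U:=\{(y,v)\mid\|y\|\le\rho,\ |v|\le\rho\}$.

For $x=(y,v)\in F\cap U$, put $y':=(u+\rho^2,w)$ and $x':=(y',\,v+f(y')-f(y))$. Then $x'\in F$, and

$$\nabla q(x)^T(x-x')=c_0\big((2c_1+1)\rho^4-f(y')+f(y)+\rho^2\partial_uQ(y)\big)\ge c_0\rho^4>\varepsilon .$$

So the path must leave $U$. We truncate it at its first point on the boundary of $U$.

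We may assume $N\le1/\rho$, since otherwise the claim holds. Then $q\le N\varepsilon\le c_0\rho^3$ on the path. On $F\cap U$ the function $s:=v-Q(y)$ is bounded below by $-O(\rho^3)$. Hence, on the truncated path,

$$|s|=O(\rho^3),\qquad\|w\|=O(\rho^{3/2}),\qquad|v|=O(\rho^2).$$

Its end point therefore has $|u|\ge\rho/2$.

On a segment with increment $\delta y=(\delta u,\delta w)$, the function $s$ has second derivative $-2Q(\delta y)$. Lemma 1 (d) gives $Q(\delta y)=O(\rho^3)$. Since $\sqrt Q$ is a seminorm,

$$|\delta u|\le\sqrt{Q(\delta y)}+\sqrt{Q(0,\delta w)}=O(\rho^{3/2}).$$

Thus $N=\Omega(\rho^{-1/2})=\Omega(\varepsilon^{-1/8})$. ■

Theorems 1 and 4 together characterize the logarithmic case.

**Corollary 1** *Fix a linear matrix inequality satisfying **B1**. The worst-case number of iterations of the algorithm, over all objectives satisfying **B2** and all feasible starting points, is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$ if and only if $F$ is a polytope. Otherwise it lies between $\Omega(\varepsilon^{-1/8})$ and $O(\varepsilon^{-1/2})$.*

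## 6 Local rate without strict complementarity

Let $\bar x$ be a local minimizer of (1) with quadratic growth: for some $\alpha>0$, we have $q(x)-q(\bar x)\ge\alpha\|x-\bar x\|^2$ for all $x\in F$ near $\bar x$. Let $\theta\in(0,1]$ satisfy

$$q(x)-q(\bar x)\ge\theta\,\nabla q(\bar x)^T(x-\bar x)\qquad\text{for all }x\in F\text{ near }\bar x. \tag{12}$$

The value $\theta=2\alpha/(2\alpha+\|H\|)$ is always admissible.

**Remark 3** *For convex $q$ one may take $\theta=1$. On a polytope one may take $\theta=\frac12$, by comparing $q(\bar x)$ with the value at the feasible point $\bar x+2(x-\bar x)$. Under the assumptions of [8], one may take any $\theta\in(0,1)$ below the margin in inequality (35) of that paper. Indeed, $q(x)-\theta\nabla q(\bar x)^Tx$ then satisfies the second order sufficient condition of [15], with the multiplier scaled by $1-\theta$.*

**Lemma 7** *For all $x\in F$ near $\bar x$, we have $q(x)-q(\bar x)\le(2/\theta)\,\Gamma(x)$.*

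**Proof:** Assume $\bar x=0$ and $q(0)=0$. The feasible points that violate the claim form a semialgebraic set not containing $0$. Suppose they accumulate at $0$. The curve selection lemma [3] gives a semialgebraic curve $x(t)$ of such points, which we parameterize by $t=\|x(t)\|$ and extend by $x(0)=0$. The limits

$$h:=\lim_{t\downarrow0}x(t)/t,\qquad a:=\lim_{t\downarrow0}q(x(t))/t^2\in[\alpha,\infty]$$

exist by semialgebraicity. For every $y\in F$,

$$\Gamma(x)\ge\nabla q(x)^T(x-y)=q(x)-q(y)+\tfrac12(x-y)^TH(x-y).$$

If $a=\infty$, the choice $y=0$ gives $\Gamma(x(t))\ge(1-o(1))\,q(x(t))$, a contradiction. If $a<\infty$, then (12) implies $\frac12h^THh\ge a(1-1/\theta)$. The choice $y=x((1-\theta)t)$ now gives

$$\liminf_{t\downarrow0}\Gamma(x(t))/t^2\ge a(2\theta-\theta^2)+\theta^2a(1-1/\theta)=a\theta ,$$

which again contradicts $\Gamma(x(t))<\frac\theta2q(x(t))$. ■

**Theorem 5** *Let $\bar x$ be a local minimizer with quadratic growth, and let $\theta$ satisfy (12). Let $\hat x_0$ be a strictly feasible $\varepsilon$-stationary point, with $\varepsilon$ and $\|\hat x_0-\bar x\|$ sufficiently small. For $j\ge1$, let $\hat x_j$ be the output of the algorithm with accuracy $2^{-j}\varepsilon$ and starting point $\hat x_{j-1}$. Then $0\le q(\hat x_j)-q(\bar x)\le2^{1-j}\varepsilon/\theta$, and the first $J$ runs together take at most*

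$$\Big(2+\frac{400m}{\theta}\Big)J+50\big(\Phi(\hat x_0)-\min\Phi\big)$$

*iterations.*

**Proof:** Fix a closed ball about $\bar x$ on which quadratic growth and Lemma 7 hold. By Lemma 3 (c), the concatenated path of all runs satisfies

$$q\le q(\hat x_0)+\sum_{j\ge1}2^{-j}\varepsilon\log\frac{4000\,m^2\,2^j}{\varepsilon}.$$

For small $\varepsilon$ and $\|\hat x_0-\bar x\|$, this is less than the value of $q$ at any feasible boundary point of the ball. So the path stays in the ball, and Lemma 7 gives the first claim.

Let $\mu_j=2^{-j}\varepsilon/(2m)$. By Lemma 3 (b), (5) and (6), run $j$ takes at most

$$2+50\Big(\frac{q(\hat x_{j-1})-q(\hat x_j)}{\mu_j}+\Phi(\hat x_{j-1})-\Phi(\hat x_j)\Big)$$

iterations. The fraction is at most $8m/\theta$ by the first claim, and the barrier terms telescope. ■

## 7 Discussion

Independence of the data survives the loss of convexity, but the logarithmic dependence on the accuracy survives only on polytopes. In [8], the curvature of the semidefinite cone compensates for the negative curvature of the objective. The examples of Section 5 make the two curvatures nearly cancel. Descent paths are then confined to a thin curved layer along the boundary, and Theorem 1 shows that in fixed dimension no other effect forces a larger exponent.

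The results have several limits. Theorem 1 improves on the classical bound only when $\varepsilon$ is exponentially small in the dimension. Theorem 2 shows that some such restriction is necessary, but a gap remains between $2^{\Omega(n)}$ and $m^{O(n^2)}$. The exact exponent for a given nonpolyhedral set is also left open. In Theorem 5 the neighborhood depends on the instance, and the rate is proportional to $m$ rather than $\sqrt m$.

Finally, the lower bounds concern descent paths and are not statements of computational hardness. They do not apply to methods that leave the feasible set or allow large increases of the objective, such as restarting from the analytic center with a large barrier parameter. In fixed dimension, problem (1) can also be solved by quantifier elimination [14].
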